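\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Tr{{\rm Tr}\,}
\def\tr{{\rm tr}\,}
\def\E{\mathbb{E}}
\def\cE{{\cal E}}

\begin{document}

\begin{center}
{\Large\bfseries Exactness and breakdown of the bootstrap effective action on the fuzzy sphere}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Scalar field theory on the fuzzy sphere is considered for a general rotation-invariant kinetic term that stays bounded in the large-$N$ scaling limit. We determine when the bootstrap action of Polychronakos, which depends only on the second moment of the eigenvalues, is the true large-$N$ effective action. It is exact for all spectra in a small fixed interval if and only if the values of the kinetic term are equidistributed over angular momentum. Otherwise, on symmetric spectra, it first fails at an order divisible by eight, with a negative coefficient that we calculate. Every multiple of eight occurs for a kinetic term with the density of states of the Laplacian, and so does exactness. For the exact example, $K(\ell)=\ell\sqrt2$ mod $1$, the bootstrap critical line of the quartic theory is correct at all sufficiently large couplings. No kinetic term reproduces the bootstrap action of the Laplacian on all spectra.
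\end{abstract}

\section{Introduction and conclusions}

A real scalar field on the fuzzy sphere is a hermitian matrix. Its potential energy depends only on the eigenvalues, while its kinetic energy also involves the eigenvectors. Integrating over the latter produces an effective action for the eigenvalues, from which the phase structure follows by matrix model methods. This angular integral is not known in closed form.

Its first three orders were calculated in \cite{pert}. A different approach was taken by Polychronakos \cite{P}. The eigenvalues of the free field form a semicircle of known radius for every mass \cite{free}, and he used this to fix the part $\frac12F(t)$ of the action that depends on the second moment $t$ alone. His argument applies to a general function $K(\ell)$ of the angular momentum. For symmetric distributions it leaves a remainder that begins at eighth order, with a term $b_1(t_4-2t^2)^2$ whose coefficient is undetermined. S\"amann \cite{Sae} then found by direct calculation that $b_1\neq0$ for the Laplacian. The bootstrap action remains a standard tool for deriving phase diagrams, for the Laplacian and for modified kinetic terms \cite{second,cubic}, and has been supplemented by model terms in higher moments \cite{beyond}. To our knowledge, no nontrivial kinetic term was known for which it is exact, and $b_1$ was known only for the Laplacian.

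Here we determine how accurate the bootstrap can be. To each bounded kinetic term we attach an index $m\in\{1,2,\dots,\infty\}$. It is the first power of $K(\ell)$ whose local average depends on $\ell/N$ or on the parity of $\ell$. We reach three conclusions.

First, if $m=\infty$ the remainder vanishes at large $N$, nonperturbatively, for all spectra in a fixed interval. The example $K(\ell)=\ell\sqrt2$ mod $1$ has the same function $F$ as the Laplacian. For it, the critical line derived in \cite{P} is exact once the coupling exceeds a constant.

Second, if $m$ is finite the remainder on symmetric spectra begins precisely at order $8m$, and its leading term is negative. All values of $m$ occur with the $F$ of the Laplacian. Therefore no method that sees the kinetic term only through the radius of the free semicircle can go beyond sixth order. Nonconstant smooth kinetic terms have $m=1$, and among those of a given variance the Laplacian has the largest $|b_1|$.

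Third, some restriction on the spectrum is necessary. For every kinetic term, the effective action differs from the bootstrap action of the Laplacian by at least $\frac15\ln a-C$ on some spectrum of radius at most $a$. In the exact example the angular integral must therefore have a phase transition of its own.

The exact kinetic terms oscillate with $\ell$, and we do not propose them as regularizations of a local field theory. We have not optimized the interval of exactness, and we make no claim about the critical line at weak coupling.

Several ideas come from other subjects. That deterministic couplings can behave like randomly rotated ones was proposed for spin systems by Marinari, Parisi and Ritort \cite{MPR}. The function $F$ is the rank-one spherical integral that appears there \cite{GM}. For Ising spins at high temperature, a second moment argument was given in \cite{BS}, and Langevin dynamics was used in \cite{FMWW} to treat deterministic couplings as well. We follow this general plan. The differences are that the measure on a matrix orbit is not a product measure, and that $K$ need not be bounded in the matrix operator norm. The vanishing of diagrams in section 2.3 is related to results on partial transposes of random matrices \cite{MP}, and the eighth-order coefficient plays the role of the four-cycle count in quasirandom graphs \cite{CGW}.

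In section 2 we state the results, estimate the large-$N$ diagrams, and calculate the effective action for infinite and for finite index. In section 3 we derive the critical line of the quartic theory and the lower bound at large eigenvalues.

\section{Calculation of the effective action}

\subsection{The action and the results}

For $N\times N$ matrices we put $\tau=\frac1N{\rm Tr}$, $\langle A,B\rangle=\tau(AB)$ and $|A|^2=\tau(A^\dagger A)$, and we write $\|A\|$ for the operator norm. For a linear map $J$ on matrices, $\tr J$ is its trace divided by $N^2$, and $\|J\|_2^2=\tr J^\dagger J$. Constants $c,C$ never depend on $N$.

A {\it kinetic term} is a sequence of maps $K=K_N$ that multiply the spin-$\ell$ component of a matrix, $0\le\ell<N$, by a number $K(\ell)\in[0,1]$, with $K(0)=0$. We assume that the density of states $N^{-2}\sum_\ell(2\ell+1)\delta_{K(\ell)}$ has a limit $\nu$. The Laplacian is $K(\ell)=\ell(\ell+1)/N^2$, for which $\nu$ is uniform on $[0,1]$. In the scaled variables of \cite{P} the effective action is
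\be
e^{-N^2S_K(\Lambda)}=\int dU\,e^{-\frac12N^2\langle M,KM\rangle},\qquad M=U\Lambda U^{-1}.
\ee
It is invariant under shifts of the diagonal matrix $\Lambda$, which we take traceless except in section 3.1. We denote by $t$ and $t_4$ its second and fourth centered moments.

The bootstrap action is $\frac12F(t)$, where
\be
F(t)=\int\ln\big(t(k+z)\big)\,d\nu(k)+1-tz,\qquad t=f(z)=\int\frac{d\nu(k)}{k+z}.
\label{F}
\ee
This solves the equation $F'=1/t-z$ of \cite{P} with $F(0)=0$. For $t\le\frac12$ we have $z\ge1$, and differentiation gives $0\le F'\le1$ and $|F''|\le1$. For uniform $\nu$,
\be
F(t)=F_0(t)=\ln\frac{t}{1-e^{-t}}.
\ee

Let $J_j=K^j-\tr K^j$. The {\it index} $m$ of $K$ is the smallest $j\geq1$ that violates the condition
\be
\lim_{N\to\infty}\frac1{N^2}\sum_{\ell<xN}(\pm1)^\ell(2\ell+1)J_j(\ell)=0
\quad\hbox{for all $x\in[0,1]$ and both signs.}
\label{equi}
\ee
If there is no such $j$, then $m=\infty$. This means that the values $K(\ell)$ have the same limiting distribution in every range of $\ell/N$ and for both parities of $\ell$.

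\begin{theorem}
There is a numerical constant $R>0$ such that, for every kinetic term of infinite index,
\be
\lim_{N\to\infty}\ \sup_{\|\Lambda\|\le R}\big|S_K(\Lambda)-\tfrac12F(t)\big|=0.
\ee
\end{theorem}

\begin{theorem}
Let $K$ have finite index $m$. Let $\Lambda=\Lambda_N$ satisfy $\|\Lambda\|\le1$ and have the same spectrum as $-\Lambda$, with multiplicities. Then for $0\le\epsilon\le R$,
\be
\limsup_{N\to\infty}\Big|S_K(\epsilon\Lambda)-\tfrac12F(\epsilon^2t)
+\frac{q_N}{8}\,t^{4m-4}(t_4-2t^2)^2\epsilon^{8m}\Big|\le C_m\epsilon^{8m+2}.
\ee
The numbers $q_N\ge0$, given in (\ref{q}), depend only on $K$, and $\limsup q_N>0$.
\end{theorem}

Thus the bootstrap is exact for all sufficiently small spectra if and only if $m=\infty$.

For an example, let $Q$ be the quantile function of $\nu$, with $Q(0)=0$, and put
\be
K^\infty(\ell)=Q(\{\ell\sqrt2\}),
\label{Kinf}
\ee
where braces denote the fractional part. By Weyl's theorem $\{\ell\sqrt2\}$ is uniformly distributed along the even and along the odd integers. Summation by parts then shows that $K^\infty$ has density of states $\nu$ and infinite index. For uniform $\nu$ it is simply $\{\ell\sqrt2\}$.

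\begin{theorem}
Let $K(\ell)=\{\ell\sqrt2\}$, and consider the hermitian matrix model with action $N\Tr(\frac12MKM+\frac r2M^2+\frac g4M^4)$. There is a constant $g_0$ such that for $g\ge g_0$ and $|r|\le3\sqrt g$ the eigenvalue distribution converges in probability to that of the model in which $S_K$ is replaced by $\frac12F_0(t)$. The limit is symmetric. Its support is one interval for $r\ge r_c$ and two intervals for $r<r_c$, where
\be
r_c=-\frac52\sqrt g+\frac1{e^{2/\sqrt g}-1}.
\label{rc}
\ee
\end{theorem}

\begin{theorem}
There is a numerical constant $C$ such that for every kinetic term, every $N\ge2$ and every $a\ge2$,
\be
\sup_{\|\Lambda\|\le a}\big|S_K(\Lambda)-\tfrac12F_0(t)\big|\ge\tfrac15\ln a-C.
\ee
\end{theorem}

\subsection{The kinetic term in the crossed channel}

Let $e_a$ be an orthonormal basis of hermitian matrices, each of definite spin, with $e_0=1$. The maps $X\mapsto e_aXe_b$ are orthonormal for $\|\cdot\|_2$. Every linear map can thus be written as
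\be
JX=\sum_{a,b}\hat J_{ab}\,e_aXe_b,\qquad\sum_{a,b}|\hat J_{ab}|^2=\|J\|_2^2.
\ee
The operator norm $\|\hat J\|$ is the supremum of $|\tr(J{\cal M})|$ over the maps ${\cal M}X=AXB$ with $|A|,|B|\le1$.

The map $\Theta X=e^{i\pi L_2}X^Te^{-i\pi L_2}$ reverses products and sends each spin matrix $L_\alpha$ to $-L_\alpha$. It therefore acts as $(-1)^\ell$ on spin $\ell$. We define
\be
\sigma(J)=\max\big(\|\hat J\|,\ \|\widehat{\Theta J}\|\big).
\ee

Suppose that $J$ is a real function of $\ell$ with $|J(\ell)|\le1$. By Schur's lemma $\hat J$ and $\widehat{\Theta J}$ are diagonal, with entries $s_d^+$ and $s_d^-$ on spin $d$. Put $\Pi_dX=(2d+1)^{-1}\sum e_aXe_a$, summed over the basis elements of spin $d$. Then
\be
s_d^+=\tr(J\Pi_d),\qquad s_d^-=\tr(\Theta J\Pi_d),\qquad\sum_d(2d+1)(s_d^\pm)^2\le1.
\label{pars}
\ee
The coefficient in Theorem 2 is
\be
q_N=\sum_d(2d+1)\big[(s_d^+)^4+(s_d^-)^4\big]\qquad\hbox{for } J=J_m.
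\label{q}
\ee

The eigenvalues of $\Pi_d$ are $6j$ symbols, whose classical limit can be seen as follows. On spin $\ell$ we have $\Pi_1=1-2\ell(\ell+1)/(N^2-1)$. A product of $d$ spin matrices contains spins up to $d$, so $1,\Pi_1,\dots,\Pi_1^d$ span the same space as $\Pi_0,\dots,\Pi_d$. The $\Pi_d$ are mutually orthogonal and $\Pi_d1=1$. Hence they are the orthogonal polynomials in $\Pi_1$, normalized to $1$ at $1$. The spectral distribution of $\Pi_1$ tends to the uniform one on $[-1,1]$, so they tend to the Legendre polynomials. For fixed $d$,
\be
s_d^\pm=\frac1{N^2}\sum_\ell(\pm1)^\ell(2\ell+1)J(\ell)\,P_d\Big(1-\frac{2\ell^2}{N^2}\Big)+o(1).
\label{leg}
\ee
By (\ref{pars}), $|s_d^\pm|\le(2d+1)^{-1/2}$. So $\sigma(J)\to0$ if and only if $s_d^\pm\to0$ for each fixed $d$. Approximating step functions by polynomials, and conversely, we conclude that
\be
\hbox{condition (\ref{equi}) holds for $j$}\quad\Longleftrightarrow\quad\sigma(J_j)\to0.
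\label{crit}
\ee
Since $q_N\ge\sigma(J_m)^4$, this proves $\limsup q_N>0$.

We shall compare $K$ with the randomly rotated map $K_O=OKO^T$. Here $O$ fixes $1$ and is Haar distributed on the group $SO(N^2-1)$ of rotations of the traceless hermitian matrices. We also use Gaussian matrices $G=N^{-1}\sum_ag_ae_a$, with $g_a$ independent standard normal variables.

The logarithmic Sobolev inequality
\be
{\rm Ent}(\phi^2)\le CN^{-2}\,\E|\nabla\phi|^2
\label{lsi}
\ee
holds for $G$ and for Haar measure on $SU(N)$, both in the norm $|\cdot|$, and for $O$ in the unnormalized Hilbert--Schmidt norm. It is preserved under products of measures. It implies that a $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-cN^2s^2}$ \cite{AGZ}.

The right side of (\ref{crit}) always holds for $K_O$. Indeed, $\|\E\,OJ_jO^T\|_2=O(1/N)$ because $\tr J_j=0$. For $\|{\cal M}\|_2\le1$ the function $\tr(OJ_jO^T{\cal M})$ is $(2/N)$-Lipschitz in $O$, so its tails are bounded by $4e^{-cN^4s^2}$. A union bound over a net of $e^{CN^2}$ pairs $(A,B)$ gives
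\be
\sigma(OJ_jO^T)\to0\quad\hbox{in probability.}
\label{critO}
\ee

\subsection{Large-$N$ expectation values}

A {\it word} is an expression built from $1$ and finitely many independent Gaussian matrices by linear combinations, products and applications of $K$. An example is $K\big(G_1K(G_2G_1)\big)G_2$. Its form and coefficients do not depend on $N$.

\begin{lemma}
Let $W$ be a word. Then $\|W\|\le C$ outside an event of probability $Ce^{-N}$, every moment of $\|W\|$ is bounded, and ${\rm Var}\,\tau(BW)\le CN^{-2}$ for fixed $B$ with $|B|\le1$. The same holds if $K$ is replaced by $K_O$. It also holds, for $K$, if $W$ contains a further independent matrix $M=U\Lambda U^{-1}$ with $\|\Lambda\|\le1$, where the law of $U$ is invariant under rotations of the sphere and satisfies (\ref{lsi}).
\end{lemma}

\noindent{\it Proof.} Let $A$ be a matrix that is an $L$-Lipschitz function of the random data in the norm $|\cdot|$. For unit vectors $u,v$ the function $u^\dagger Av$ is $L\sqrt N$-Lipschitz. A union bound over a net of $e^{CN}$ pairs gives
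\be
{\rm Prob}\big(\|A-\E A\|>CL\big)\le e^{-N}.
\label{net}
\ee
Let $\chi_\lambda$ be the nearest-point projection, in the norm $|\cdot|$, onto the ball $\|X\|\le\lambda$. It is $1$-Lipschitz and commutes with unitary conjugation. On hermitian matrices it clips the eigenvalues.

Apply such a projection to each Gaussian and after each application of $K$. Every subexpression is then bounded and Lipschitz. Its law is invariant under rotations of the sphere, so its mean is a multiple of $1$, and this multiple is bounded because $|KA|\le|A|$. By (\ref{net}) the radii can be chosen one after another, independently of $N$, so that no projection acts outside an event of probability $Ce^{-N}$. That event is negligible in all moments, since $\|KA\|\le\sqrt N\|A\|$. The variance bound follows from the Lipschitz property of the projected word. \hfill$\square$

\medskip
A {\it diagram} $\Gamma$ is a graph, with loops and multiple edges allowed, and with a cyclic order of the half-edges at each vertex. Each edge $e$ carries a polynomial $J_e$ in $K$. We place $G_e$ and $J_eG_e$ on its two halves, with the $G_e$ independent, and define
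\be
w(\Gamma)=N^{2(V-n_c)}\,\E_G\prod_{\rm vertices}\tau(\hbox{ordered product at the vertex}).
\label{w}
\ee
Here $V$ is the number of vertices and $n_c$ the number of components. The value $w$ is multiplicative over components. The Gaussian integration rules are
\be
N^2\,\E\,\tau(AG)\,\tau(B\,JG)=\tau(A\,JB),\qquad\E\,\tau(AGBG)=\tau(A)\tau(B).
\label{wick}
\ee
Applying the first rule along a spanning tree of a connected diagram gives $w=\E_G\tau(W)$ for a word $W$. So $w$ is bounded, by Lemma 1. For $K_O$ it has bounded moments in $O$, and all bounds below are to be read in this sense. Conversely, by Wick's theorem, $\E_G\tau(W)$ is a finite linear combination of values of diagrams.

We call an edge a {\it chord} if its two distinct endpoints are joined by two further paths that have no edge or interior vertex in common.

\begin{lemma}
If $e$ is a loop or a chord of a connected diagram, then $|w(\Gamma)|\le C\sigma(J_e)$.
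\end{lemma}

\noindent{\it Proof.} Write $J=J_e$. For a loop, integrate along a spanning tree rooted at its vertex. This leaves $\tau((JG)BGA)$, where $A,B$ are words not containing $G$. So
\be
w=\E\sum_{a,b}\hat J_{ab}\,\tau(e_aA)\,\tau(e_bB),
\label{loop}
\ee
which is at most $\|\hat J\|\,\E|A||B|$ in modulus.

For a chord, attach all other vertices by a forest to the subgraph formed by $e$ and the two paths. Integrate the edges of this forest, and condition on the Gaussians of the edges outside the forest and the subgraph. The subgraph now has words inserted between its half-edges. Each path, with the adjacent words, becomes a composition of edge maps and of left and right multiplications by words. Call these compositions $\Phi$ and $\Psi$. Their norms have bounded moments by Lemma 1.

If the cyclic orders at the two ends of $e$ are opposite, the conditional value is
\be
\E\,\tau\big(J(G_1G_2)\,(\Psi G_2)(\Phi G_1)\big)
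=\sum\hat J_{ab}\hat\Psi_{cd}\hat\Phi_{fg}\,\tau(e_be_c)\tau(e_de_f)\tau(e_ge_a)
=\Tr(\hat J\hat\Psi\hat\Phi),
\label{theta}
\ee
where we used the second rule in (\ref{wick}) twice. Its modulus is at most $\|\hat J\|\,\|\Psi\|_2\|\Phi\|_2$. If the orders agree, apply $\Theta$ inside the trace at one end. This gives the same formula for $\Theta J$, $\Theta\Psi$ and $\Theta\Phi$. \hfill$\square$

\begin{lemma}
A graph without loops has a chord if all its degrees are at least three. It has at least four chords if all its degrees are at least four.
\end{lemma}

\noindent{\it Proof.} Take a longest path $v_0\dots v_k$. All edges at $v_0$ end on it. Order them by the position of their other end. All but the first and the last are chords, and this proves the first statement.

If the degrees are at least four, we obtain two chords at $v_0$ and two at $v_k$. They are distinct unless at least two edges join $v_0$ to $v_k$. In that case, if $k=1$, there are four parallel edges and each is a chord. If $k\ge2$, those two edges are chords and the path closes into a cycle. Then $v_1$ is also the end of a longest path and supplies two more chords. \hfill$\square$

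\medskip
Now consider a diagram whose edges carry powers $K^j$, $j\ge0$, and call the sum of the exponents its {\it weight}. We simplify each component as follows.

\begin{enumerate}
\item An edge with $j=0$ is removed by (\ref{wick}). If it joins two vertices, they merge and $w$ is unchanged. If it is a loop, its vertex splits. Then $w$ is unchanged if a new component appears, and is $O(N^{-2})$ otherwise.
\item When no such edge is left, a vertex of degree zero gives a factor $1$. A vertex of degree one gives $0$, since $K1=0$. A vertex of degree two is suppressed and the two exponents are added, unless it carries a loop, in which case it gives $\tr K^j$.
\item When all degrees are at least three, consider the same graph with each $K^j$ replaced by $J_j$. We call this a {\it reduced} diagram and assign it the same weight. Expanding $J_j=K^j-\tr K^j$ shows that its value differs from $w$ by a combination of diagrams of lower weight that have edges with $j=0$. For these we return to step 1.
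\end{enumerate}

The number of edges decreases, so the process ends. It gives
\be
w(\Gamma)=p_\Gamma+\sum p\;w(\Gamma_1)\cdots w(\Gamma_k)+O(N^{-2}),\qquad k\ge1,
\label{red}
\ee
where $p_\Gamma$ and the $p$ are fixed polynomials in the moments $\tr K^j$ and the $\Gamma_i$ are connected reduced diagrams.

We record two properties. If all degrees of $\Gamma$ are even, so are those of the $\Gamma_i$, because a new component cannot have exactly one odd vertex. Also, the weights of the $\Gamma_i$ do not exceed that of $\Gamma$. If $\Gamma$ is connected and all its exponents are positive, the full weight occurs only for $\Gamma$ itself with its vertices of degree two suppressed, and then $p=1$.

If $m=\infty$, every reduced diagram tends to zero, by (\ref{crit}) and Lemmas 2 and 3. By (\ref{critO}) the same is true for $K_O$, which has the same moments as $K$. With the variance bound of Lemma 1 we have proved:

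\begin{lemma}
If $m=\infty$, then for every word $W$ the trace $\tau(W)$ converges in probability to a constant, which is the same for $K$ and for $K_O$.
\end{lemma}

\subsection{The exact effective action}

We prove Theorem 1 in three steps. We first modify the energy so that the angular measure satisfies (\ref{lsi}). We then compare $K$ with $K_O$, and finally calculate the action of $K_O$.

\medskip\noindent{\it The modified energy.} Let $\|\Lambda\|\le1$ and consider $S_K(\sqrt\beta\Lambda)$. Put $K_1=1+K$ and $\cE(M)=\frac12\langle M,K_1M\rangle$. On the orbit this differs from the kinetic energy by the constant $t/2$. For hermitian $M$ define
\be
\tilde\cE(M)=\max_{Y=Y^\dagger,\ \|Y\|\le\lambda}\Big[\langle Y,M\rangle-\tfrac12\langle Y,K_1^{-1}Y\rangle\Big].
\ee
This function is convex and nonnegative. Its gradient is the maximizer $Y(M)$, which is the fixed point of
\be
Y\mapsto\chi_\lambda\big(M+(1-K_1^{-1})Y\big).
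\label{fix}
\ee
This map contracts by a factor $\frac12$, so $Y(M)$ is $2$-Lipschitz. Completing the square gives
\be
0\le\cE-\tilde\cE\le\tfrac12\delta^2,\qquad\delta(M)=|K_1M-\chi_\lambda(K_1M)|.
\label{delta}
\ee
Let $\pi$ and $\tilde\pi$ be the probability measures on $SU(N)$ with densities proportional to $e^{-\beta N^2\cE}$ and $e^{-\beta N^2\tilde\cE}$, and put
\be
\tilde S_K=-N^{-2}\ln\int dU\,e^{-\beta N^2\tilde\cE}-\tfrac12\beta t.
\ee

The Ricci curvature of $SU(N)$ in the norm $|\cdot|$ is $N^2/2$. Along a geodesic $e^{isH}U$, convexity bounds the second derivative of $\tilde\cE$ from below by
\be
-\langle Y,[H,[H,M]]\rangle\ge-|[H,Y]|\,|[H,M]|\ge-4\lambda|H|^2.
\ee
(We may first smooth $\tilde\cE$ by convolution, which preserves convexity and the bound on $Y$.) For $\beta\le1/(16\lambda)$ the Bakry--\'Emery criterion \cite{BGL} thus gives (\ref{lsi}) for $\tilde\pi$, with a numerical constant independent of $\lambda$. All this holds equally for $K_O$ at each fixed $O$.

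For $K$ itself $\tilde\pi$ is rotation invariant, so $K_1M$ has mean zero. By (\ref{net}) we can fix $\lambda$ to be a numerical constant such that $\tilde\pi(\delta\ne0)\le e^{-N}$. With $\beta_0=1/(16\lambda)$, it follows from (\ref{delta}) that
\be
S_K(\sqrt\beta\Lambda)=\tilde S_K+o(1),\qquad\pi\le2\tilde\pi\qquad(\beta\le\beta_0),
\label{close}
\ee
uniformly in $\Lambda$ and for every value of the index.

\medskip\noindent{\it Comparison with $K_O$.} Now let $m=\infty$. By compactness it suffices to treat a sequence $\Lambda_N$ whose eigenvalue distribution converges. The Langevin process for $\tilde\pi$, with its generator divided by $N^2$, has the It\^o form
\be
dM=i\sqrt2\,[dB,M]-2M\,ds-\beta\,[M,[M,Y(M)]]\,ds.
\label{sde}
\ee
Here $B$ is a matrix Brownian motion whose value at time $1$ has the law of $G$. We start from Haar measure, whose entropy relative to $\tilde\pi$ is at most $\beta N^2$. Inequality (\ref{lsi}) implies exponential decay of this entropy and Talagrand's transport inequality \cite{BGL}. So the law of $M_s$ is within $Ce^{-cs}$ of equilibrium in quadratic Wasserstein distance, uniformly in $N$ and $O$.

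Replace $M$ by $\chi_1(M)$ where it appears as a factor in the commutators of (\ref{sde}). This does not change the solution. The coefficients become globally Lipschitz in $|\cdot|$, with constants independent of $N$, because $\|Y\|\le\lambda$ and $\E|[G,A]|^2\le4|A|^2$. By Gronwall's lemma the Euler scheme then converges in mean square at each fixed time, uniformly in $N$ and $O$.

Fix the number of Euler steps, and let $G_1,\dots,G_k$ be the normalized increments of $B$. We realize $M_0$ by taking a further Gaussian $G_0$ and replacing its ordered eigenvalues by those of $\Lambda$. Call a matrix $A$, defined for both $K$ and $K_O$, {\it approximable} if for every $\eta>0$ there is a single word $W$ in $G_0,\dots,G_k$ such that $\limsup_N{\rm Prob}(|A-W|>\eta)\le\eta$ in both cases.

By Wigner's law and polynomial approximation of quantile functions, $M_0$ is approximable. By Lemma 1 and the Weierstrass theorem, approximability is preserved by linear combinations, by continuous functions of $K$, by clipping of hermitian matrices, and by products in which one factor has bounded operator norm with probability tending to one. Iterating (\ref{fix}) shows that it is preserved by $M\mapsto Y(M)$. Thus every Euler iterate is approximable.

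By Lemma 4, the expectations of $\tilde\cE$ and of $\delta$ on an Euler iterate have the same limits for $K$ and for $K_O$. Both functions are Lipschitz. Letting the step tend to zero and then the time to infinity, we find that their expectations under $\tilde\pi$, averaged over $O$ in the second case, also differ by $o(1)$.

Integrating the statement for $\tilde\cE$ over $\beta$ gives $\tilde S_K-\E_O\tilde S_{K_O}\to0$. The statement for $\delta$, which is at most $2$ on the orbit, shows that its mean square tends to zero for $K_O$ too. By (\ref{delta}) and Jensen's inequality, $0\le S_{K_O}-\tilde S_{K_O}\le\frac12\beta\,\E_{\tilde\pi}\delta^2$. With (\ref{close}) we obtain
\be
S_K(\Lambda)-\E_OS_{K_O}(\Lambda)\to0\qquad\hbox{for }\|\Lambda\|\le\sqrt{\beta_0}.
\label{univ}
\ee

\medskip\noindent{\it The action of $K_O$.} Let $\|\Lambda\|\le R\le\frac12$ and $Z=e^{-N^2S_{K_O}(\Lambda)}$. Then $\E Z=I(t)$, the average of $e^{-\frac12N^2\langle X,KX\rangle}$ over the sphere $|X|^2=t$ of traceless hermitian matrices. The Gaussian measures with covariances $N^{-2}t$ and $N^{-2}(K+z)^{-1}$, where $f(z)=t$, both concentrate near this sphere. Comparing their densities there gives the known formula \cite{GM}
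\be
-N^{-2}\ln I(t)\to\tfrac12F(t).
\ee
The convergence is uniform on $[0,\frac12]$, since the left side is Lipschitz in $t$. Jensen's inequality gives $\E S_{K_O}\ge\frac12F(t)-o(1)$.

For the second moment take two independent Haar points $M,M'$ of the orbit and put $y=\langle M,M'\rangle$. The vectors $(M\pm M')/\sqrt2$ are orthogonal, have squared lengths $t\pm y$, and carry the same total energy as $M$ and $M'$. A uniform orthonormal pair is obtained by orthogonalizing two independent uniform unit vectors. It is independent of their scalar product, which is below $N^{-1/2}$ in modulus with probability tending to one, and on that event orthogonalization changes the energy by $o(1)$. Therefore
\be
\E Z^2\le e^{o(N^2)}\,\E\big[I(t+y)I(t-y)\big]\le e^{o(N^2)}I(t)^2\,\E\,e^{N^2y^2/2},
\ee
where we used $|F''|\le1$. The variable $y$ has mean zero and is $2R^2$-Lipschitz on $SU(N)$, so the last expectation is bounded if $R$ is a small enough constant.

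The Paley--Zygmund inequality now gives $Z\ge\frac12I(t)$ with probability at least $e^{-o(N^2)}$. On the other hand $S_{K_O}$ is $1$-Lipschitz in $O$, so it deviates from its mean by $\eta$ with probability at most $2e^{-cN^2\eta^2}$. Hence $\E S_{K_O}\le\frac12F(t)+o(1)$. Taking also $R^2\le\beta_0$ and using (\ref{univ}) proves Theorem 1.

\subsection{The first correction}

We turn to Theorem 2. Put $\beta=\epsilon^2$, and let $c_n(K)$ be the Taylor coefficients of $S_K(\sqrt\beta\Lambda)$ in $\beta$ at fixed $N$.

\medskip\noindent{\it The remainder.} We first show that, for each $n$ and all large $N$,
\be
\Big|S_K(\sqrt\beta\Lambda)-\sum_{j\le n}c_j(K)\beta^j\Big|\le C_n\beta^{n+1}\qquad(\beta\le\beta_0).
\label{taylor}
\ee
We use Schwinger--Dyson equations on the unitary group, in the spirit of \cite{CGM}. Allow the cyclic order at each vertex of a diagram to contain also {\it letters} $M^a$, and define $w$ by (\ref{w}) at fixed $M$. The energy $\langle M,KM\rangle$ is such a value. By Lemma 1 and (\ref{close}), every $\E_\pi w$ is bounded, uniformly for $\beta\le\beta_0$.

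Choose a letter $M^a$ and replace it by $HM^a$, obtaining a function $w_H$. Let $D_H$ be the derivation $D_HM=[H,M]$. Invariance of Haar measure gives
\be
\E_\pi D_Hw_H=\beta N^2\,\E_\pi\big[w_H\,\tau(H[M,KM])\big].
\ee
We average this over a Gaussian $H$, using (\ref{wick}). The right side becomes $\beta$ times the difference of two diagrams. On the left there are three kinds of terms.

Differentiating the chosen letter gives $M^a-\tau(\Lambda^a)$, that is, the original diagram and one with fewer letters. Replacing another letter $M^b$ by $-M^bH$ fuses the two letters into $M^{a+b}$, so again there are fewer letters. Replacing it by $HM^b$ keeps the same letters and half-edges, and either merges two vertices or splits one. The coefficient of this last term is $1$ for a merger within a component or a split that creates a component, and $N^{-2}$ otherwise.

Each move with coefficient $1$ lowers $V-2n_c$. So on the finite set of diagrams with the given letters and half-edges, the equations have the matrix $1+X+O(N^{-2})$ with $X$ nilpotent. Its inverse is bounded for large $N$. Induction on the number of letters gives
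\be
\E_\pi w(\Gamma)=a_\Gamma+\beta\sum_{\Gamma'}b_{\Gamma\Gamma'}\,\E_\pi w(\Gamma').
\ee
The sum is finite, and the coefficients are bounded and independent of $\beta$. Iterating this $n$ times for $\partial_\beta S_K=\frac12\E_\pi\langle M,KM\rangle$ and integrating proves (\ref{taylor}).

\medskip\noindent{\it The coefficients.} We use the following theorem on Haar averages \cite{cum}. The joint cumulant of $N^2\tau(A_1M),\dots,N^2\tau(A_dM)$ equals
\be
N^2\sum_{\gamma\in S_d}\kappa_\gamma\prod_{{\rm cycles}\ (i_1\dots i_k)\ {\rm of}\ \gamma}\tau(A_{i_1}\cdots A_{i_k}).
\ee
The $\kappa_\gamma$ depend on the cycle type of $\gamma$ and are bounded for $\|\Lambda\|\le1$. For a single cycle, $\kappa_\gamma$ is the $d$-th free cumulant of $\Lambda$ up to $o(1)$. The second and fourth free cumulants are $t$ and $t_4-2t^2$. For a symmetric spectrum the cumulants of odd order $d$ vanish.

The quantity $-N^2c_n$ is $(-\frac12)^n/n!$ times the $n$-th Haar cumulant of
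\be
N^2\langle M,KM\rangle=\E_G\big[N^2\tau(MG)\,N^2\tau(M\,KG)\big].
\ee
Regard each of the $n$ factors as an edge carrying $K$. The formula for cumulants of products gives a sum over the partitions of the $2n$ half-edges into blocks that connect all the edges, with a permutation on each block. The cycles of these permutations are the vertices of a diagram $\Gamma$. A term with $n_b$ blocks equals
\be
N^{2(n_b+n_c-V)}\,w(\Gamma)\prod\kappa_\gamma.
\ee
Form the auxiliary graph whose nodes are the blocks and the components, with one link for each vertex of $\Gamma$. It is connected, so $n_b+n_c-V\le1$, and only terms in which it is a tree survive. Every block and every component contains an even number of vertices of odd degree. A tree has no nonempty set of links that meets each node an even number of times. Hence all degrees of a surviving $\Gamma$ are even.

We now apply (\ref{red}) for $n\le4m$. A reduced diagram with a loop tends to zero, whatever the index. Indeed, in (\ref{loop}) the matrix $\hat J$ is diagonal, with $\hat J_{00}=\tr J=0$ and $\sum_a|\hat J_{aa}|\le N$. For $a\ne0$ the two traces have mean zero and, by Lemma 1, variance $O(N^{-2})$.

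An even reduced diagram without loops has four chords, by Lemma 3. It tends to zero if one of them has exponent less than $m$. So no reduced diagram survives for $n<4m$. For $n=4m$ the only candidates consist of two vertices joined by four edges, each carrying $J=J_m$.

Let the cyclic order at the first vertex be $(1234)$. For the orders $(4321)$ and $(1234)$ at the second vertex, the calculation (\ref{theta}) with one more factor gives $\Tr\hat J^4$ and $\Tr(\widehat{\Theta J})^4$. Their sum is $q_N$. The other four orders become $(2134)$ after a cyclic relabeling. For this order we use two consequences of (\ref{wick}),
\begin{align}
\E\big[G_1G_2\otimes(JG_2)(JG_1)\big]&=\E\big[G\otimes\Sigma^+G\big],\nonumber\\
\E\big[G_3G_4\otimes(JG_3)(JG_4)\big]&=\E\big[G\otimes\Theta\Sigma^-G\big],
\end{align}
where $\Sigma^\pm=\sum_d(2d+1)(s_d^\pm)^2\Pi_d$. They give $w=\tr(\Sigma^+\Sigma^-\Theta)$. By (\ref{pars}), $\Sigma^+\Sigma^-$ has the form $X\mapsto\sum_iA_iXA_i^\dagger$ with $\sum_i|A_i|^2\le1$. The normalized trace of $X\mapsto AX^TB$ is $N^{-2}\Tr(AB^T)$, of modulus at most $|A||B|/N$. So $|w|\le1/N$ for these four orders.

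The two surviving diagrams use the full weight. They therefore come from terms with $n_c=1$ and $n_b=V$, in which each block is a single cycle. These terms have two vertices of degree four and $4m-4$ of degree two. Each of the two diagrams has eight automorphisms, so it occurs $2^nn!/8$ times.

The polynomials $p_\Gamma$ have the same limits for $K$ as for the term $K^\infty$ of (\ref{Kinf}), for which all reduced diagrams vanish. Thus, for $n\le4m$,
\be
c_n(K)-c_n(K^\infty)=-\delta_{n,4m}\,\frac{q_N}8\,t^{4m-4}(t_4-2t^2)^2+o(1).
\ee
Applying (\ref{taylor}) to both kinetic terms, and Theorem 1 to $K^\infty$, proves Theorem 2.

\subsection{Comparison with perturbative results, and further examples}

Suppose that $K(\ell)=k(\ell^2/N^2)+o(1)$ uniformly in $\ell$, with $k$ continuous and nonconstant. After a rescaling this covers the powers $\ell^\alpha$ of \cite{P} and the nonnegative polynomials in the Laplacian of \cite{second,cubic}. Then $m=1$, and $s_d^-\to0$ by (\ref{leg}). The tail of the sum (\ref{q}) is uniformly small by (\ref{pars}). The coefficient left open in \cite{P} is therefore
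\be
b_1=-\frac18\sum_{d\ge1}(2d+1)\left(\int_0^1k(u)P_d(1-2u)\,du\right)^4.
\ee
For the Laplacian, $k(u)=u$, only $d=1$ contributes and the integral is $-\frac16$. We obtain $b_1=-1/3456$. This agrees with S\"amann's calculation \cite{Sae}, as quoted in the present normalization in equation (3.3) of \cite{beyond}. In general Parseval's identity gives
\be
0<-b_1\le\frac{({\rm Var}\,\nu)^2}{24},
\ee
with equality on the right only for linear $k$.

Every finite index can be realized with $F=F_0$. Let $Q_\pm$ be the quantile functions of the probability densities $1\pm P_m(2k-1)$ on $[0,1]$, and put
\be
K(\ell)=Q_+(\{\ell\sqrt2\})\ \ \hbox{for }\ell<N/\sqrt2,\qquad K(\ell)=Q_-(\{\ell\sqrt2\})\ \ \hbox{otherwise.}
\ee
Each range of $\ell$ contains half of the modes in the limit, so $\nu$ is uniform. The two densities have equal moments of order less than $m$ and different moments of order $m$. The index is therefore $m$.

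\section{Large-$N$ phase transitions}

\subsection{Eigenvalue distribution and critical line}

We prove Theorem 3, so that now $F=F_0$. The eigenvalues are not confined to the interval of Theorem 1, and we need a bound outside it.

For an arbitrary $\Lambda$ put $D=\Lambda-\chi_{R/2}(\Lambda)$. Let $\Lambda_0$ be the traceless part of $\chi_{R/2}(\Lambda)$ and $t_0=|\Lambda_0|^2$. Then $\|\Lambda_0\|\le R$ and $S_K(\Lambda)=S_K(\Lambda_0+D)$. We have $\cE\ge\tilde\cE$ on all hermitian matrices, and $\tilde\cE$ is $\lambda$-Lipschitz in the normalized trace norm $\|\cdot\|_1$. Applying this to $M/R$, and using (\ref{close}) and Theorem 1 for $\Lambda_0$, we get
\be
S_K(\Lambda)\ge\tfrac12F(t_0)-\lambda R\|D\|_1-\tfrac12\big(|\Lambda_0+D|^2-t_0\big)-o(1).
\ee
Let $\psi(x)=\max(x^2-R^2/4,0)$. Both $R\|D\|_1$ and $|D|^2$ are at most $\tau\psi(\Lambda)$. Hence $t-t_0\le|\Lambda_0+D|^2-t_0\le3\tau\psi(\Lambda)$. Since $0\le F_0'\le1$ everywhere,
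\be
S_K(\Lambda)\ge\tfrac12F(t)-C\,\tau\psi(\Lambda)-o(1)
\label{low}
\ee
uniformly in $\Lambda$. For $\|\Lambda\|\le R/2$ the term in $\psi$ vanishes and equality holds up to $o(1)$.

Consider the functional
\be
{\cal I}(\mu)=\tfrac12F({\rm Var}\,\mu)+\int\Big(\frac r2x^2+\frac g4x^4-C\psi\Big)d\mu-\iint\ln|x-x'|\,d\mu\,d\mu.
\ee
It is lower semicontinuous with compact level sets. We pass to the variable $y=g^{1/4}x$, with $|r|\le3\sqrt g$ and $g$ large. Comparison with a fixed trial measure shows that every minimizer has a bounded fourth moment in $y$.

By the first variation, a minimizer is the equilibrium measure of a potential that differs from $\frac14y^4+\frac12rg^{-1/2}y^2$ by at most $Cg^{-1/2}(1+y^2)$. On the support, the potential minus $2\int\ln|y-y'|\,d\mu(y')$ equals a constant that is bounded above. So the support lies in an interval $|y|\le A$ independent of $g$. For large $g$ this is inside $|x|<R/2$, where $\psi=0$.

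If $\eta$ is the difference of two probability measures of finite energy on $|y|\le A$, the Chebyshev expansion of the logarithm gives
\be
-\iint\ln|y-y'|\,d\eta\,d\eta=\sum_{n\ge1}\frac2n\Big(\int T_n(y/A)\,d\eta\Big)^2.
\ee
The term $\frac12F({\rm Var}\,\mu)$ is a function of the first two moments of $y$, with Hessian $O(g^{-1/2})$. So for large $g$ the functional is strictly convex on this interval. Its minimizer $\mu_*$ is therefore unique, and hence symmetric. The same argument without $\psi$ gives the same minimizer, which is the limit distribution of the bootstrap model.

We now use the large deviation principle for one-matrix models, on the line and on an interval \cite{AGZ,HP}. By (\ref{low}), the weight of a closed set of distributions is at most $\exp(-N^2\inf{\cal I}+o(N^2))$, with the infimum taken over that set. Restricting the eigenvalues to $|x|\le R/2$ shows that the total weight is at least $\exp(-N^2{\cal I}(\mu_*)-o(N^2))$. Thus the eigenvalue distribution converges to $\mu_*$.

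The measure $\mu_*$ is the equilibrium measure of $\frac12\omega x^2+\frac14gx^4$ with $\omega=r+F'(t)$, which is well known \cite{quartic}. For $\omega\ge-2\sqrt g$ it has one cut, with the density obtained in \cite{P},
\be
\rho(x)=\frac{1-ga^4+ga^2x^2}{2\pi a^2}\sqrt{4a^2-x^2},\qquad\omega a^2+3ga^4=1,\qquad t=a^2+ga^6.
\ee
For $\omega<-2\sqrt g$ it has two cuts and $t=-\omega/g$. In both cases $|dt/d\omega|\le1/g$. As $F_0''$ is bounded, $r=\omega-F'(t)$ is an increasing function of $\omega$ for large $g$. The transition is therefore at $r=-2\sqrt g-F_0'(2/\sqrt g)$, which is (\ref{rc}). This proves Theorem 3.

\subsection{Breakdown at large eigenvalues}

The behavior $\frac12F_0\sim\frac12\ln t$ corresponds to the freezing of $N^2$ modes. An orbit with only two distinct eigenvalues has at most half as many, and this leads to Theorem 4.

Let $\Lambda$ be traceless, with $\|\Lambda\|=1$ and two eigenvalues of multiplicities $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Then $\frac12\le t\le1$, and the orbit is a Grassmannian of real dimension at most $N^2/2$. Write $S(\beta)=S_K(\sqrt\beta\Lambda)$, and let $M_*$ minimize $\frac12\langle M,KM\rangle$ on the orbit, with value $e_*$.

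Along $e^{isH}M_*e^{-isH}$ the energy has vanishing derivative at $s=0$ and second derivative at most $8\|H\|^2$. It is therefore at most $e_*+4\eta^2$ on the set of matrices $e^{iH}M_*e^{-iH}$ with $\|H\|\le\eta\le1$. By Szarek's bound on the covering numbers of Grassmannians \cite{Sz}, this set has measure at least $(c\eta)^{N^2/2}$. Taking $\eta=\beta^{-1/2}$ gives
\be
\beta e_*\le S(\beta)\le\beta e_*+\tfrac14\ln\beta+C\qquad(\beta\ge1).
\ee
The unknown $e_*$ cancels in the combination $S(\beta)-\frac14S(4\beta)$, and we have
\be
S(\beta)-\tfrac14S(4\beta)\le\tfrac14\ln\beta+C,\qquad
\tfrac12F_0(\beta t)-\tfrac18F_0(4\beta t)\ge\tfrac38\ln\beta-C.
\ee
So at one of the couplings $\beta$ and $4\beta$ the bootstrap is in error by at least $\frac1{10}\ln\beta-C$. The choice $\beta=a^2/4$ proves Theorem 4.

For $K(\ell)=\{\ell\sqrt2\}$, every subsequential large-$N$ limit of $S(\beta)$ equals $\frac12F_0(\beta)$ for $\beta\le R^2$, but not for all $\beta$. It cannot be analytic on the positive axis. The angular integral thus has a phase transition, although its large-$N$ perturbative series sums to a function that is analytic at all positive couplings. The location of this transition is left open.

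\begin{thebibliography}{99}

\bibitem{pert} D. O'Connor and C. S\"amann, JHEP {\bf 0708} (2007) 066; C. S\"amann, SIGMA {\bf 6} (2010) 050.

\bibitem{P} A.P. Polychronakos, Phys. Rev. {\bf D88} (2013) 065010 [arXiv:1306.6645].

\bibitem{free} H. Steinacker, JHEP {\bf 0503} (2005) 075; V.P. Nair, A.P. Polychronakos and J. Tekel, Phys. Rev. {\bf D85} (2012) 045021.

\bibitem{Sae} C. S\"amann, {\it Bootstrapping fuzzy scalar field theory}, arXiv:1412.6255.

\bibitem{second} J. Tekel, {\it Asymmetric hermitian matrix models and fuzzy field theory}, arXiv:1711.02008; M. \v{S}ubjakov\'a and J. Tekel, {\it Second moment fuzzy-field-theory-like matrix models}, arXiv:2002.02317.

\bibitem{cubic} E. Guzm\'an-Gonz\'alez, M. Maceda and A. Tornero, {\it Phase transitions of a cubic Casimir matrix model on the fuzzy sphere}, arXiv:2610.32552.

\bibitem{beyond} M. \v{S}ubjakov\'a and J. Tekel, {\it Beyond second-moment approximation in fuzzy-field-theory-like matrix models}, arXiv:2109.03363.

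\bibitem{MPR} E. Marinari, G. Parisi and F. Ritort, J. Phys. {\bf A27} (1994) 7647.

\bibitem{GM} A. Guionnet and M. Ma\"{\i}da, J. Funct. Anal. {\bf 222} (2005) 435.

\bibitem{BS} B.B. Bhattacharya and S. Sen, J. Stat. Phys. {\bf 162} (2016) 63.

\bibitem{FMWW} Z. Fan, T. Misiakiewicz, L. Wang and G.G. Wen, {\it Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model}, arXiv:2607.10102.

\bibitem{MP} J.A. Mingo and M. Popa, {\it On partial transposes of unitarily invariant random matrices}, arXiv:2304.07430, and references therein.

\bibitem{CGW} F.R.K. Chung, R.L. Graham and R.M. Wilson, Combinatorica {\bf 9} (1989) 345.

\bibitem{AGZ} G.W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010), sections 2.3, 2.6 and 4.4.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), chapters 5 and 9.

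\bibitem{CGM} B. Collins, A. Guionnet and E. Maurel-Segala, Adv. Math. {\bf 222} (2009) 172.

\bibitem{cum} B. Collins, Int. Math. Res. Not. {\bf 2003} (2003) 953; B. Collins, J.A. Mingo, P. \'Sniady and R. Speicher, Doc. Math. {\bf 12} (2007) 1 [math/0606431], Theorem 2.6 and section 4.

\bibitem{HP} F. Hiai and D. Petz, {\it The Semicircle Law, Free Random Variables and Entropy} (American Mathematical Society, 2000), chapter 5.

\bibitem{quartic} E. Br\'ezin, C. Itzykson, G. Parisi and J.B. Zuber, Commun. Math. Phys. {\bf 59} (1978) 35; Y. Shimamune, Phys. Lett. {\bf B108} (1982) 407.

\bibitem{Sz} S.J. Szarek, {\it Metric entropy of homogeneous spaces}, Banach Center Publ. {\bf 43} (1998) 395.

\end{thebibliography}
\end{document}
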